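\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\AAA}{\mathcal A}
\newcommand{\BBB}{\mathcal B}
\newcommand{\HHH}{\mathcal H}
\newcommand{\MMM}{\mathcal M}
\newcommand{\XXX}{\mathcal X}
\newcommand{\YYY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\VF}{\texttt{VoteAndForget}}

\title{On Private Online Predictions via Random Forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
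We give a short proof of the theorem of \citet{KMMNS23} that an online learner with mistake bound $d$ can be efficiently turned into one that satisfies challenge differential privacy and makes roughly $d^2/\eps^2$ mistakes. Our algorithm takes a soft majority vote among copies of the learner, and occasionally restarts a random copy when the vote is undecided. The proof is self-contained, and uses no sparse vector technique, private counter, or composition theorem. Its only tail bound is Markov's inequality.

The same proof also improves their agnostic mistake bound, from $\tilde O((d\cdot\OPT+d^2)/\eps^2)$ to $O(\OPT)+\tilde O(d^2/\eps^2)$.
\end{abstract}

\section{Introduction}

In this work we revisit online prediction under differential privacy \citep{DMNS06}. Think of a diagnostic service that sees patients one at a time, gives each a prediction, and later learns the correct diagnosis. The prediction a patient receives has to depend on her symptoms. Still, we would like the other patients to learn almost nothing about her, even if they collude and invent their records adaptively. \citet{KMMNS23} formalized this requirement as \emph{challenge differential privacy} (challenge-DP), an interactive form of joint differential privacy \citep{KPRRU15}, and proved that its cost in online classification is only polynomial. Our purpose is to give a simpler proof of their theorem.

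\subsection{Private Online Classification}

Fix a domain $\XXX$, the label set $\YYY=\{-1,+1\}$, and a class $\HHH\subseteq\YYY^{\XXX}$. A \emph{learner} $\AAA$ assigns a label $\AAA(x;S)$ to each point $x$ and each finite list $S$ of labeled examples. A list is \emph{realizable} if some $h\in\HHH$ agrees with all of its examples. The learner has \emph{mistake bound} $d$ if on every realizable list $S=((x_t,y_t))_t$ there are at most $d$ indices $t$ with $\AAA(x_t;S_{<t})\neq y_t$. We take $\AAA$ to be deterministic; for a randomized learner that never exceeds $d$ mistakes, we draw its coins once and fix them. We prove the following.

\begin{theorem}[{\citealp[Theorems 4.4 and 4.5]{KMMNS23}}]\label{thm:main}
Let $0<\eps=O(1)$, let $\delta,\beta\in(0,\frac12]$, and let $T\in\mathbb N$. Given black-box access to a learner with mistake bound $d\geq1$, one can efficiently construct an $(\eps,\delta)$-challenge-DP algorithm that, on every adaptively chosen realizable sequence of length $T$, with probability at least $1-\beta$ makes
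\[
O\left(\frac{d^2}{\eps^2}\log^2\left(\frac1\delta\right)\log^2\left(\frac T\beta\right)\right)
\]
mistakes.
\end{theorem}

By \citet{Littlestone88}, one can take $d$ to be the Littlestone dimension of $\HHH$. The original statement has $\tilde O$ where we have $O$. Privacy holds on all inputs, realizable or not, and both guarantees allow each label to be chosen after the corresponding prediction is seen.

\subsubsection{Construction overview}

Following \citet{KMMNS23}, we keep $k$ copies of $\AAA$, let all of them vote, and train a single random copy on each example. As they observed, each user then influences only one copy, and whenever many copies err, the trained copy is likely to spend one of its $d$ mistakes.

A noisy vote leaks appreciably only when it is close. The difficulty is that a privacy attacker need not respect $\HHH$, and so can cause any number of close votes. The natural remedy is to halt after too many of them. But the halting time depends on the round we are trying to hide, so it needs a privacy mechanism of its own.

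Instead of halting, we forget. In every round we do the following:
\begin{enumerate}[itemsep=-2pt]
\item Sample an outcome $-1$, $+1$, or ``undecided'' from a soft version of the vote.
\item Train a random copy on the current example.
\item If the outcome was ``undecided'', restart that copy with probability $1/(32d)$.
\end{enumerate}
A restart costs at most $d$ extra mistakes of the copies, so restarts undo only a fraction of the learning progress. On the other hand, the leakage about a user in a given round and the chance that her copy is restarted in that round are both governed by the probability of ``undecided''. Once her copy is restarted, nothing more can leak about her. The privacy proof simply sets these two effects against each other, one round at a time.

\subsubsection[Comparison with Kaplan et al. (2023)]{Comparison with \citet{KMMNS23}}

The original proof, which is the only one we know of, rests on three imported results: the sparse vector technique with many positive reports, a private counter for adaptive inputs, and a tail bound for an adaptive coin flipping game. The first two are combined into a mechanism called \texttt{ChallengeAT}, which is analyzed through a chain of hybrid games. A further simulation reduces the privacy of the learner to that of \texttt{ChallengeAT}. We keep their ensemble and their way of charging mistakes to copies, and need none of these other components. Privacy follows from one inequality about distributions on three points (Lemma~\ref{lem:vote}) and an induction over the rounds. The mistake bound follows from one exponential moment.

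\subsection{Additional Related Work}

Several of our ingredients are known. The soft vote is an instance of the exponential mechanism \citep{MT07}, which \citet{DF18} applied to private prediction. That near-unanimous votes are cheap was exploited by \citet{PATE17} and \citet{BTT18}. Charging privacy to a third, undecided outcome is the idea behind \texttt{BetweenThresholds} \citep{BSU17} and the boundary wrapper of \citet{CL23}; Lemma~\ref{lem:vote} is a moment version of it. Tracking moments of the likelihood ratio is standard \citep{Abadi16,Mironov17}, also in supermartingale form \citep{FZ21}.

Forgetting has relatives as well. \citet{KMS21} delete a record once its own budget is used up, and \citet{CLNSS23} bound privacy loss by showing that two neighboring executions soon become identical. Private everlasting predictors replace their data in phases \citep{NNSY23,Stemmer24}. The latter work gives an analogue of \texttt{ChallengeAT}, which still combines a sparse vector mechanism with a private stopping rule. What appears to be new here is the use of memoryless restarts to remove counting and stopping altogether.

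Other works obtain guarantees incomparable to Theorem~\ref{thm:main}. Under joint differential privacy, mistake bounds independent of $T$ are known for point functions \citep{CLNSS24}, and for all Littlestone classes on oblivious sequences, at a cost doubly exponential in $d^2$ \citep{Sanyal26}. In the stricter model of \citet{GL21}, where whole hypotheses are released, \citet{Lyu25} obtained $\tilde O(d^{9.5}\log T)$ mistakes on oblivious sequences.

\section{Preliminaries}

\paragraph{Notation.}
We write $U\approx_{(\eps,\delta)}V$ if $\Pr[U\in F]\leq e^\eps\Pr[V\in F]+\delta$ for all events $F$, and the same holds with $U$ and $V$ exchanged. We use the inequalities $1+u\leq e^u$, valid for all $u$, and $e^u\leq1+u+u^2$, valid for $|u|\leq1$.

\paragraph{The soft vote.}
For a score $s\in\mathbb R$, let $P_s$ be the distribution
\[
P_s(o)=\frac{e^{so}}{e^{-s}+1+e^{s}},\qquad o\in\{-1,0,+1\}.
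\]
The outcome $0$ stands for ``undecided''. A sample from $P_s$ differs from $\sign(s)$ with probability at most $2e^{-|s|}$.

\section{Challenge Differential Privacy}

We model a \emph{user} as a pair $(x,f)$, where $x\in\XXX$ and $f:\YYY\to\YYY$. She submits $x$, receives a prediction $\hat y$, and then submits the label $f(\hat y)$.

\begin{definition}[\citealp{KMMNS23}]\label{def:cdp}
An online algorithm $\MMM$ and an adaptive adversary $\BBB$ play for $T$ rounds, with a bit $b$ that neither of them knows. In an ordinary round, $\BBB$ specifies a user, this user interacts with $\MMM$, and $\BBB$ sees the prediction. At most once, $\BBB$ may instead declare a \emph{challenge round} and specify two users $u_0,u_1$. Then $u_b$ interacts with $\MMM$, and $\BBB$ sees nothing. Let $\mathrm{View}_b$ consist of the coins of $\BBB$ and the predictions it saw. Algorithm $\MMM$ is \emph{$(\eps,\delta)$-challenge-DP} if $\mathrm{View}_0\approx_{(\eps,\delta)}\mathrm{View}_1$ for every $\BBB$.
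\end{definition}

\begin{remark}
This is the stronger of the two variants in \citet[Remark 3.2 and Appendix A]{KMMNS23}, written for classification; the basic variant has constant functions $f$. Randomized users are covered by letting $\BBB$ toss their coins, which only enlarges its view.
\end{remark}

\section{Online Classification via Random Forgetting}

Before describing the algorithm, we isolate the property of the soft vote that makes it private. For nearby scores, a small discount on the undecided outcome pays for a high moment of the likelihood ratio.

\begin{lemma}\label{lem:vote}
If $\lambda\geq1$ and $20\lambda^2(s-s')^2\leq\gamma\leq1$, then
\[
\E_{o\sim P_s}\left[\left(\frac{P_s(o)}{P_{s'}(o)}\right)^{\lambda}\bigl(1-\gamma\1\{o=0\}\bigr)\right]\leq1.
\]
\end{lemma}

\begin{proof}
Negating $s,s',o$ if necessary, assume that $s\geq0$. Put $p=P_s(0)$ and $X=(s-s')(o-1)$. Then $|\lambda X|\leq\frac12$, and in particular $e^{\lambda X}\geq\frac12$. Since $P_s(-1)\leq p$, we also have
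\[
\lambda^2\,\E[X^2]\leq5\lambda^2(s-s')^2p\leq\gamma p/4.
\]
As $P_{s'}(o)$ is proportional to $P_s(o)e^{-X}$, the ratio $P_s(o)/P_{s'}(o)$ equals $e^X\,\E[e^{-X}]$. The expectation in the lemma is therefore
\begin{align*}
\E\left[e^{\lambda X}\bigl(1-\gamma\1\{o=0\}\bigr)\right]\cdot\left(\E[e^{-X}]\right)^\lambda
&\leq\left(1+\lambda\E[X]+\lambda^2\E[X^2]-\frac{\gamma p}{2}\right)\left(1-\E[X]+\E[X^2]\right)^\lambda\\
&\leq\exp\left(2\lambda^2\E[X^2]-\frac{\gamma p}{2}\right)\leq1.\qedhere
\end{align*}
\end{proof}

\subsection{Algorithm \VF}

Our learner is given in Algorithm~\ref{alg:vf}, where each copy of $\AAA$ is represented by the list of examples it was trained on. A round takes $k$ evaluations of $\AAA$ and modifies one list.

\begin{algorithm}[H]
\caption{\VF}\label{alg:vf}
{\bf Setting:} $\AAA$ is a non-private learner and $T$ is the number of rounds.

{\bf Parameters:} Number of copies $k$, scale $\eta>0$, and erasure probability $\rho\in(0,1]$.
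\begin{enumerate}[topsep=2pt,itemsep=0pt]
\item Start with empty lists $S_1,\dots,S_k$.
\item For $t=1,\dots,T$:
\begin{enumerate}[topsep=0pt,itemsep=0pt]
\item Receive $x_t$, compute $v_t=\sum_{j=1}^k\AAA(x_t;S_j)$, and sample $o_t\sim P_{\eta v_t}$.
\item Predict $\hat y_t=o_t$ if $o_t\neq0$, and $\hat y_t=+1$ otherwise.
\item Receive $y_t$. Draw $j_t\in\{1,\dots,k\}$ uniformly and append $(x_t,y_t)$ to $S_{j_t}$.
\item If $o_t=0$, then with probability $\rho$ erase the contents of $S_{j_t}$. Let $r_t=1$ if an erasure took place, and $r_t=0$ otherwise.
\end{enumerate}
\end{enumerate}
\end{algorithm}

We begin with privacy, which needs no assumption on $\AAA$ or on the input.

\begin{theorem}\label{thm:privacy}
Let $\lambda=\lceil\ln(2/\delta)/\eps\rceil$. If $160\lambda^2\eta^2k\leq\rho$, then \VF\ is $(\eps,\delta)$-challenge-DP.
\end{theorem}

\begin{proof}
We may assume that the algorithm draws its coins for the challenge round in advance, on a separate tape. Fix this tape and the coins of $\BBB$. In particular, this fixes the index $j^*$ of the list that is modified in the challenge round.

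Define the \emph{transcript} $\tau$ by $\tau_t=(o_t,j_t,r_t)$ in ordinary rounds and $\tau_t=\bot$ in the challenge round. The transcript determines the view of $\BBB$. A prefix of it determines the next move of $\BBB$ and, together with $b$, the current lists. For a given prefix, \emph{only $S_{j^*}$ can depend on $b$}, because the challenge round touches no other list, and an ordinary round performs the same operations under both values of $b$. Call a prefix \emph{clean} if it contains the challenge round and a later round that erases $S_{j^*}$. Before the challenge round, and after a clean prefix, no list depends on $b$.

Let $\Pr_b$ and $\E_b$ refer to the game with bit $b$. Since $P_s$ has full support, the same transcripts are possible in both games. Define
\[
\Lambda_t=\frac{\Pr_0[\tau_{\leq t}]}{\Pr_1[\tau_{\leq t}]}
\qquad\text{and}\qquad
\Phi_t=\begin{cases}\Lambda_t^\lambda&\text{if $\tau_{\leq t}$ is clean,}\\[2pt] 2\Lambda_t^\lambda&\text{otherwise.}\end{cases}
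\]
We claim that $\E_0[\Phi_t\mid\tau_{<t}]\leq\Phi_{t-1}$. If $\tau_{<t}$ is clean or does not contain the challenge round, then $\Phi_t=\Phi_{t-1}$. Otherwise, let $s$ and $s'$ be the values of $\eta v_t$ under $b=0$ and $b=1$. At most one vote differs, so $|s-s'|\leq2\eta$. The distribution of $(j_t,r_t)$ given $o_t$ does not depend on $b$, so $\Lambda_t/\Lambda_{t-1}=P_s(o_t)/P_{s'}(o_t)$. Moreover, given $o_t$, the prefix becomes clean with probability $\frac\rho k\1\{o_t=0\}$, in which case the factor $2$ is dropped. Hence
\[
\E_0\left[\frac{\Phi_t}{\Phi_{t-1}}\;\middle|\;\tau_{<t}\right]
=\E_{o\sim P_s}\left[\left(\frac{P_s(o)}{P_{s'}(o)}\right)^{\lambda}\left(1-\frac{\rho}{2k}\1\{o=0\}\right)\right]\leq1
\]
by Lemma~\ref{lem:vote}, which applies since $20\lambda^2(2\eta)^2\leq\rho/(2k)$. This proves the claim.

It follows that $\E_0[\Lambda_T^\lambda]\leq\E_0[\Phi_T]\leq\Phi_0=2$. By Markov's inequality, $\Pr_0[\Lambda_T>e^\eps]\leq2e^{-\lambda\eps}\leq\delta$. Thus $\Pr_0[\tau\in F]\leq e^\eps\Pr_1[\tau\in F]+\delta$ for every set $F$, and the same argument applies with the two games exchanged. Averaging over the fixed coins gives $\mathrm{View}_0\approx_{(\eps,\delta)}\mathrm{View}_1$.
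\end{proof}

Next we bound the number of mistakes.

\begin{theorem}\label{thm:utility}
Suppose that $\AAA$ has mistake bound $d\geq1$, and let $\eta=\frac2k\ln(4T/\beta)$ and $\rho=\frac1{32d}$. On every adaptively chosen realizable sequence, with probability at least $1-\beta$, \VF\ makes at most $16d\bigl(k+\ln(2/\beta)\bigr)$ mistakes.
\end{theorem}

\begin{proof}
Let $w_t\in\{0,1\}$ indicate that the vote of copy $j_t$ in round $t$ differs from $y_t$. The execution starts $k+\sum_tr_t$ lists from scratch. Each grows into a subsequence of the input, on which $\AAA$ errs at most $d$ times. Therefore
\begin{equation}\label{eq:budget}
\sum_tw_t\leq d\Bigl(k+\sum_tr_t\Bigr).
\end{equation}

Call round $t$ \emph{hard} if at least $k/4$ of the votes differ from $y_t$, and let $N$ be the number of hard rounds. In any round, the probability that $|v_t|\geq k/2$ and yet $o_t\neq\sign(v_t)$ is at most $2e^{-\eta k/2}=\beta/(2T)$. So with probability at least $1-\beta/2$ this never happens. A round that is not hard has $y_tv_t>k/2$, and on this event it has $o_t=y_t$. In that case \emph{all mistakes and all erasures occur in hard rounds}.

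To bound $N$, let $Z_t=\exp\left(\frac1{16d}-\frac{w_t}d+r_t\right)$ in hard rounds, and $Z_t=1$ in the others. Condition on the execution up to and including the arrival of $y_t$, which determines whether round $t$ is hard. If it is, then $w_t$ and $r_t$ are independent bits with $\Pr[w_t=1]\geq\frac14$ and $\Pr[r_t=1]\leq\frac1{32d}$. Using $1-e^{-1/d}\geq\frac1{2d}$ and $e-1\leq2$, the conditional expectation of $Z_t$ is at most
\[
e^{1/(16d)}\left(1-\frac1{8d}\right)\left(1+\frac1{16d}\right)\leq1.
\]
Hence $\E[\prod_tZ_t]\leq1$, and by Markov's inequality $\prod_tZ_t\leq2/\beta$ with probability at least $1-\beta/2$. When both events hold, the number of mistakes is at most $N$, and taking logarithms gives
\[
\frac N{16d}-\ln\frac2\beta
\;\leq\;\sum_{t\text{ hard}}\left(\frac{w_t}d-r_t\right)
\;\leq\;\frac1d\sum_tw_t-\sum_tr_t
\;\leq\;k,
\]
where the last step is~\eqref{eq:budget}.
\end{proof}

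\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\lambda,\eta,\rho$ as in Theorems~\ref{thm:privacy} and~\ref{thm:utility}. The condition $160\lambda^2\eta^2k\leq\rho$ then reads $k\geq20480\,d\lambda^2\ln^2(4T/\beta)$. With the least such integer $k$, the algorithm is $(\eps,\delta)$-challenge-DP, and with probability at least $1-\beta$ it makes $O(dk)=O\bigl(\frac{d^2}{\eps^2}\log^2(\frac1\delta)\log^2(\frac T\beta)\bigr)$ mistakes.
\end{proof}

\appendix

\section{The Agnostic Case}

This appendix is not needed for Theorem~\ref{thm:main}. Because \VF\ never halts, it can also be run on sequences that are not realizable. Let $\OPT(S)$ be the least number of errors that a hypothesis in $\HHH$ makes on $S$, and write $\OPT$ for its value on the whole input. \citet[Appendix C]{KMMNS23} obtained $\tilde O((d\cdot\OPT+d^2)/\eps^2)$ mistakes in this setting, where $\tilde O$ hides logarithmic factors. We show that the coefficient of $\OPT$ can be an absolute constant.

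\begin{lemma}\label{lem:agnostic}
Suppose that $\AAA$ makes at most $a\cdot\OPT(S)+d$ mistakes on every list $S$, where $a\geq0$ and $d\geq1$. With $\eta,\rho$ as in Theorem~\ref{thm:utility}, on every adaptively chosen sequence, with probability at least $1-\beta$, \VF\ makes at most $16a\cdot\OPT+16d\bigl(k+\ln(2/\beta)\bigr)$ mistakes.
\end{lemma}

\begin{proof}
The lists built during the execution partition the input, so their values of $\OPT(\cdot)$ sum to at most $\OPT$. Hence \eqref{eq:budget} holds with $a\cdot\OPT$ added to its right-hand side. The proof of Theorem~\ref{thm:utility} uses realizability nowhere else, and its last display now ends with $k+a\cdot\OPT/d$.
\end{proof}

\begin{theorem}
Let $\HHH$ have a learner $\AAA$ with mistake bound $d\geq1$, and let $\eps,\delta,\beta,T$ be as in Theorem~\ref{thm:main}. There is an $(\eps,\delta)$-challenge-DP algorithm, not necessarily efficient, that on every adaptively chosen sequence of length $T$, with probability at least $1-\beta$, makes at most
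\[
80\cdot\OPT+O\left(\frac{d^2}{\eps^2}\log^2\left(\frac1\delta\right)\log^2\left(\frac T\beta\right)\right)
\]
mistakes.
\end{theorem}

\begin{proof}
We first apply a known non-private conversion \citep[see][]{CFHW96,AL99}. Let $\AAA'$ keep a collection of weighted lists, initially one empty list of weight $1$, and predict by the weighted majority of $\AAA$ over these lists. When $\AAA'$ errs, every list that voted wrongly is split into two, one with the new example appended and one without it, each having a quarter of the old weight. After $m$ mistakes the total weight is at most $(3/4)^m$.

Given an input $S$, fix a best hypothesis $h$ for it, and follow the line of descent that appends an example exactly when $h$ agrees with it. This line appends at most $d$ examples, since each is a mistake of $\AAA$ on a realizable list, and it skips at most $\OPT(S)$. Thus $4^{-d-\OPT(S)}\leq(3/4)^m$, and so $m\leq5\OPT(S)+5d$.

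Now run \VF\ with $\AAA'$, choosing the parameters as in the proof of Theorem~\ref{thm:main} with $5d$ in place of $d$. Theorem~\ref{thm:privacy} gives privacy, and Lemma~\ref{lem:agnostic} with $a=5$ gives the mistake bound.
\end{proof}

\end{document}
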